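# The Cost of Positive Semi-definite Projection in Gaussian Copula Estimation with Missing Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank correlations computed by pairwise deletion estimate the correlation matrix of a Gaussian copula element-wise whenever $\log p=o(n)$. The estimate can be indefinite, and Wang et al. (2014) suggest projecting it onto the positive semi-definite cone. We determine the cost of the Euclidean projection.

Let entries be missing independently with a fixed probability $\delta$, and put $\theta=\delta/(1-\delta)$. If the correlation matrix has bounded spectral norm and $p/n^d\to\infty$, the projection has element-wise error at least $\theta+\theta^2+\dots+\theta^d-o_P(1)$. The same bound holds for every repair that adds a positive semi-definite matrix. For graphs with bounded components and $n^{d+\epsilon}\le p\le n^{d+1-\epsilon}$, we find the element-wise limit of the projected estimate. The limiting error is bounded in $d$ if and only if $\delta<1/2$. In this setting the pairwise Gaussian moment estimator attains the lower bound, and all but $o(p)$ of its eigenvalues approach $(-\theta)^d$. In the same range, with $d\ge1$, we construct a graph with three edges on which CLIME with projected input is inconsistent in matrix $L_1$ norm for every tuning parameter.

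## 1 Introduction

The sparse precision matrix of a Gaussian copula can be estimated by plugging transformed rank correlations into a Gaussian procedure such as CLIME [4, 12, 17]. Wang, Fazayeli, Chatterjee and Banerjee [16] combined this idea with the pairwise deletion used by Kolar and Xing [11]. Their DoPinG estimator $\hat S$ of the correlation matrix has element-wise error $O\big((1-\delta)^{-1}\sqrt{\log p/n}\big)$.

The matrix $\hat S$ need not be positive semi-definite (PSD), although many precision estimators need a PSD input. The authors of [16] therefore suggest projecting it onto the PSD cone, and report that this helps most when many values are missing. Their correlation bounds concern the unprojected matrix, and it is natural to ask how far they extend. The norm used for projection is not specified in [16]. We study the Euclidean projection $\hat S^+$, which sets negative eigenvalues to zero. Projection in the element-wise norm is a different optimization problem, and it preserves the rate by the triangle inequality [18].

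The closest earlier work is by Jurczak and Rohde [9]. For identity covariance and $p\asymp n$, they showed that the pairwise sample covariance matrix follows a Marchenko–Pastur law shifted by $-\theta$. For complete data, the spectrum of Kendall's tau is known when $p\asymp n$ [1] and $p\asymp n^2$ [3]. Hansen [7] studies the nearest correlation matrix under independent entrywise noise. These results do not describe pairwise deletion when $p$ is a large power of $n$, as the theory of [16] allows.

In this paper we show that the shift in [9] is the first term of a series. A further term appears each time $p$ passes a power of $n$, because each pair of variables has its own random sample size. We prove the following for both Kendall's tau and Spearman's rho.

1. For every correlation matrix of bounded spectral norm and $p\gg n^d$, the error of $\hat S^+$ is asymptotically at least $\theta+\dots+\theta^d$. If $\delta\ge1/2$ and $\log n\ll\log p\ll n$, the error of $\hat S$ tends to zero while that of $\hat S^+$ tends to infinity.
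2. For graphs with bounded components and $n^{d+\epsilon}\le p\le n^{d+1-\epsilon}$, the matrix $\hat S^+$ has a deterministic element-wise limit. Its error is bounded in $d$ exactly when $\delta<1/2$.
3. For $d\ge1$ this limit can have a different graph from the truth, and no tuning makes CLIME consistent in matrix $L_1$ norm.

We view $\hat S$ as a kernel matrix whose $p$ points are the data columns. Splitting such a matrix into a low-degree part and a multiple of the identity is an idea from the theory of kernel methods [6, 14]. Limiting spectra of inner-product kernels in polynomial regimes are found in [5, 13]. Our kernels are indefinite functions of ratios of statistics, and our points are dependent. We also need individual entries of the positive part, which the spectrum does not determine.

Section 2 defines the estimators and their limits. Section 3 contains the theorems and proofs. Section 4 evaluates the formulas, and Section 5 concludes.

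## 2 Projected Copula Estimators with Missing Values

We have $n$ independent samples of a non-paranormal vector in $\mathbb R^p$. That is, for strictly increasing functions $f_j$, the rows of $z_{ij}=f_j(x_{ij})$ are $N(0,\Sigma)$, where $\Sigma$ is a correlation matrix. Put $\Omega=\Sigma^{-1}$. Entry $x_{ij}$ is observed when $b_{ij}=1$. The $b_{ij}$ are independent of each other and of the data, with $\mathbb P(b_{ij}=0)=\delta$. Throughout, $\delta\in(0,1)$ and the integer $d$ are fixed, $n\to\infty$, and

$$\bar\delta=1-\delta,\qquad \theta=\delta/\bar\delta .$$

We write $\|\cdot\|_\infty$, $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{L_1}$ for the element-wise, spectral, Frobenius, trace and maximum column-sum norms. A self-adjoint $A$ has positive and negative parts $A^\pm\succeq0$, and $|A|=A^++A^-$. Constants may depend on $\delta$, $d$ and the fixed parameters of each statement.

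### 2.1 Kendall's tau and Spearman's rho as functionals

Call $\xi_i^j=(b_{ij},b_{ij}z_{ij})$ a *cell*, and let $\mu$ be its law. Column $\xi^j$ has law $\mu^n$. Let $\hat P_{jk}$ be the empirical law of the pairs $(\xi_i^j,\xi_i^k)$, $i\le n$. For a pair of cells $((b,z),(b',z'))$ put $o=bb'$, and define

$$m(P)=\int o\,dP,\qquad N^G(P)=\int o\,zz'\,dP,$$

$$N^\tau(P)=\int o_1o_2\,\mathrm{sign}(z_1-z_2)\,\mathrm{sign}(z_1'-z_2')\,dP^{\otimes2},$$

$$N^\rho(P)=3\int o_1o_2o_3\,\mathrm{sign}(z_1-z_2)\,\mathrm{sign}(z_1'-z_3')\,dP^{\otimes3}.$$

Evaluating these at $\hat P_{jk}$, set for $j\ne k$

$$\hat S^\tau_{jk}=\sin\Big(\frac\pi2\,\frac{N^\tau}{m^2-m/n}\Big),\qquad \hat S^\rho_{jk}=2\sin\Big(\frac\pi6\,\frac{N^\rho}{m^3-m/n^2}\Big),\qquad \hat S^G_{jk}=\frac{N^G}{m}.\tag{1}$$

The diagonal is one. An entry is set to zero if fewer than two samples contain both variables.

The first two matrices are the DoPinG estimators. The third is the pairwise estimator of [9, 11] for known standard normal margins. We write $\hat S$ for any of the three. In each case

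$$\hat S_{jk}=K(\xi^j,\xi^k)=F\big(N(\hat P_{jk}),m(\hat P_{jk}),1/n\big),$$

where $K$ is symmetric and $F$ is analytic near $(N,\bar\delta^2,0)$ and odd in $N$.

Let $T(P)=F(N(P),m(P),0)$. Let $P_r$ be the law of two cells in the same row and in different columns with latent correlation $r$. Then $P_0=\mu\otimes\mu$, and the classical identities for Gaussian rank correlations give $T(P_r)=r$. Let $P_*$ be the law of a cell paired with itself.

### 2.2 Expansion at independence

A function of $a$ pairs of cells is *simple* if it is a finite sum of products $f(\xi_1,\dots,\xi_a)f'(\xi'_1,\dots,\xi'_a)$ whose factors have polynomial growth. Both $N(P_0+D)$ and $m(P_0+D)$ are polynomials in the signed measure $D$, with simple kernels. Substituting them into the Taylor series of $F$ gives

$$T(P_0+D)=\sum_{a\ge1}\int k_a\,dD^{\otimes a}.$$

We take $k_a$ symmetric in its $a$ pairs.

Let $t_a$ be $k_a$ centered under $\mu$ in each of its $2a$ arguments. It is the kernel of a finite-rank self-adjoint operator on $L^2(\mu^a)$, which we also call $t_a$. It does not depend on $n$, $p$ or $\Sigma$. If both marginals of $P$ equal $\mu$, then for small $u$

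$$T\big(P_0+u(P-P_0)\big)=\sum_{a\ge1}u^a\int t_a\,dP^{\otimes a}.\tag{2}$$

For a finite-rank kernel $t$ on $L^2(\mu^a)$, let $t[\Sigma]$ be the $p\times p$ matrix with off-diagonal entries $\int t\,dP_{\Sigma_{jk}}^{\otimes a}$ and diagonal entries $\int t\,dP_*^{\otimes a}=\operatorname{tr}t$. Define

$$H_d=\Sigma-\sum_{a\le d}t_a[\Sigma],\qquad \Gamma_d=\Sigma+\sum_{a\le d}t_a^-[\Sigma]+H_d^-.\tag{3}$$

The diagonal entries of $H_d$ equal $\beta_d=1-\sum_{a\le d}\operatorname{tr}t_a$. When $\Sigma=\mathbf I$ we have $H_d=\beta_d\mathbf I$ and $\Gamma_d=(1+c_d)\mathbf I$, where

$$c_d=\sum_{a\le d}\operatorname{tr}t_a^-+\beta_d^-=\max\Big\{\sum_{a\le d}\operatorname{tr}t_a^-,\ \sum_{a\le d}\operatorname{tr}t_a^+-1\Big\}.\tag{4}$$

In particular $c_0=0$, and $c_d$ is nondecreasing in $d$.

### 2.3 Projection and the plug-in CLIME estimate

An *additive repair* of $\hat S$ is any data-dependent matrix $R$ with $R\succeq0$ and $R\succeq\hat S$. Examples are the projection $\hat S^+$, raising eigenvalues to a positive floor, and diagonal loading. CLIME with input $R$ returns a solution $\hat\Omega$ of

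$$\min\sum_{j,k}|\hat\Omega_{jk}|\quad\text{subject to}\quad\|R\hat\Omega-\mathbf I\|_\infty\le\lambda .\tag{5}$$

## 3 Theoretical Analysis

We begin with two lemmas that apply to all three estimators. We use the orthonormal basis of $L^2(\mu)$ formed by the constant $1$ and

$$h_0=\frac{b-\bar\delta}{\sqrt{\delta\bar\delta}},\qquad h_l=\frac{b\,\mathrm{He}_l(z)}{\sqrt{\bar\delta\,l!}}\quad(l\ge1),$$

where $\mathrm{He}_l$ are the Hermite polynomials. Let $\sigma(z)=\mathbb E\,\mathrm{sign}(z-Z)$ for standard normal $Z$. The function $e=\sqrt{3/\bar\delta}\;b\,\sigma(z)$ has norm one and is orthogonal to $1$ and $h_0$.

**Lemma 3.1**

*(a) For $f\in L^2(\mu^n)$, $\operatorname{Var}\sum_jf(\xi^j)\le p\|\Sigma\|_2\operatorname{Var}f$.*

*(b) We have $t_1\succeq0$. For $j\ne k$ and $r=\Sigma_{jk}$, we have $t_1[\Sigma]_{jk}=r+O(|r|^3)$, and $t_a^\pm[\Sigma]_{jk}=O(|r|^3)$ for each $a\ge2$.*

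*Proof:* Under $P_r$, distinct basis functions are uncorrelated. Moreover $\mathbb E\,h_0(\xi)h_0(\xi')=0$, and $\mathbb E\,h_l(\xi)h_l(\xi')=\bar\delta r^l$ for $l\ge1$.

(a) Expand $f$ in the product basis. For a nonconstant basis element $h$, the covariance matrix of $(h(\xi^j))_j$ is a convex combination of $\mathbf I$ and a Hadamard power of $\Sigma$. By Schur's inequality its norm is at most $\|\Sigma\|_2$. Different basis elements are uncorrelated across all columns, so (a) follows.

(b) Linearizing (1) gives $t_1=\bar\delta^{-1}h_1h_1^T$ for $\hat S^G$, and $t_1=\frac{\pi}{3\bar\delta}ee^T$ for both rank estimators. The corresponding entries are $r$ and $2\arcsin(r/2)$. For $a\ge2$,

$$t_a^\pm[\Sigma]_{jk}=\bar\delta^a\sum_{l_1,\dots,l_a\ge1}r^{l_1+\dots+l_a}\big\langle h_{l_1}\otimes\dots\otimes h_{l_a},\ t_a^\pm(h_{l_1}\otimes\dots\otimes h_{l_a})\big\rangle .$$

Reversing the signs of all values in one column reverses the sign of $t_a$. Hence $t_a$, and therefore $t_a^\pm$, annihilates even functions. Only odd exponents remain, and they are at least three. The sum is at most $\|t_a\|_*|r|^3$ in absolute value. ∎

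The second lemma splits $K$ into a part of rank $O(n^d)$ and a small remainder. We identify kernels on columns with operators on $L^2(\mu^n)$. For a kernel $k$ in $a$ pairs, put

$$U[k](\xi,\xi')=n^{-a}\sum_Ik(\xi_I,\xi'_I),$$

where $I$ runs over $a$-tuples of distinct rows. We write $Y=O_{\rm m}(y)$ if $\|Y\|_{L^q}\le C_qy$ for every finite $q$.

**Lemma 3.2** *Let $d\ge0$ and $L^0=\sum_{a\le d}U[t_a]$. There are a space $\mathcal F\subset L^2(\mu^n)$ of dimension at most $Cn^d$ and a decomposition $K=L+W$ into symmetric kernels, with $L,L^0\in\mathcal F\otimes\mathcal F$, such that:*

*(a) $\|f\|_{L^q}\le C_q\|f\|_{L^2}$ for all $f\in\mathcal F$ and $q\ge2$;*

*(b) $\|L-L^0\|_*\le Cn^{-1/2}$;*

*(c) the operator $W$ satisfies $\|W\|_2\le Cn^{-(d+1)}$, and $W(\xi,\xi')=O_{\rm m}(n^{-(d+1)/2})$ for independent columns.*

*Proof:* **Elementary kernels.** Suppose that $S$ runs over sets of rows of bounded size, and that $f_S(\xi_S)$ is centered in each argument. For $q\ge2$,

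$$\Big\|\sum_Sf_S\Big\|_{L^q}^2\le C_q\sum_S\|f_S\|_{L^q}^2 .\tag{6}$$

To see this, group the terms by the largest element of $S$ and apply Burkholder's inequality. Then repeat within each group with the next largest element.

Call a kernel *elementary of order $a$* if it has the form $\mathcal E=n^{-a}\sum_I\psi_I(\xi)\psi'_I(\xi')$, where

$$\psi_I(\xi)=n^{-b/2}\sum_Jh(\xi_I,\xi_J),\qquad \psi'_I(\xi')=n^{-c/2}\sum_{J'}h'(\xi'_I,\xi'_{J'}).$$

Here $I,J,J'$ are tuples of distinct rows of lengths $a,b,c\ge0$, and $J,J'$ avoid $I$. The functions $h,h'$ are fixed, have polynomial growth, and are centered in each argument. By (6), $\|\sum_I\alpha_I\psi_I\|_{L^q}\le C_q\|\alpha\|_2$, and likewise for $\psi'$. Therefore

$$\operatorname{rank}\mathcal E\le n^a,\qquad\|\mathcal E\|_2\le Cn^{-a},\qquad\|\mathcal E\|_*\le C,\qquad\mathcal E(\xi,\xi')=O_{\rm m}(n^{-a/2}).\tag{7}$$

The last bound is for independent columns, and follows by conditioning on $\xi'$.

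Call a kernel *small* if it is a combination of a fixed finite family of elementary kernels, of any orders, with coefficients $O(n^{-1/2})$.

**Polynomial statistics.** Let $k$ be simple. Expand each of its factors into Hoeffding components [8], and sum out the rows on which neither factor depends. This writes $U[k]$ as a combination, with bounded coefficients, of terms

$$n^{-(a+b+c)}\sum_{I,J,J'\text{ disjoint}}h(\xi_I,\xi_J)\,h'(\xi'_I,\xi'_{J'}).\tag{8}$$

Dropping the condition that $J$ and $J'$ be disjoint turns (8) into $n^{-(b+c)/2}\mathcal E$. An added term with $l\ge1$ coincidences is $n^{-l}$ times a term of the form (8) with parameters $(a+l,b-l,c-l)$. By induction on $b+c$, the term (8) is elementary when $b=c=0$ and small otherwise.

Now consider $\int k\,d(\hat P-P_0)^{\otimes a}$, where $k$ is simple and $\hat P$ is the empirical law of the pairs $(\xi_i,\xi'_i)$. Center $k$ in each pair under $P_0$. The integral is then $n^{-a}$ times the sum of the centered kernel over all $a$-tuples of rows.

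Tuples with only $a'<a$ distinct rows contribute terms $n^{a'-a}U[k']$ with $k'$ simple, and these are small. For tuples of distinct rows, the centering ensures that every Hoeffding component involves each row in at least one column. The components with $b=c=0$ thus add up to the kernel $t$ obtained by centering $k$ in all $2a$ arguments. Hence

$$\int k\,d(\hat P-P_0)^{\otimes a}=U[t]+\text{a small kernel},\tag{9}$$

and $U[t]$ is a finite sum of elementary kernels of order $a$.

**The decomposition.** For independent columns, $N(\hat P)$ and $m(\hat P)-\bar\delta^2$ are $O_{\rm m}(n^{-1/2})$. Expand $F(\cdot,\cdot,1/n)$ at $(0,\bar\delta^2)$ to order $2d+1$. The remainder is $O_{\rm m}(n^{-(d+1)})$. Indeed, Taylor's bound holds in a fixed neighborhood, the complement has probability smaller than any power of $n$, and $K$ has bounded moments.

The Taylor polynomial is a polynomial in $\hat P-P_0$. Its kernels are bounded combinations of fixed simple kernels. In each degree $a\le d$, the kernel equals $k_a$ up to coefficients $O(1/n)$. Apply (9) to every term.

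Let $L$ be the sum of the resulting elementary terms of order at most $d$, symmetrized in $\xi$ and $\xi'$. Let $\mathcal F$ be the span of their functions $\psi_I,\psi'_I$. Then (b) and (c) follow from (7), since the operator norm of the Taylor remainder is at most its $L^2$ norm.

Each $f\in\mathcal F$ is an orthogonal sum $\sum_Sf_S$ in which the functions $f_S$ belong to fixed finite-dimensional spaces. The $L^q$ and $L^2$ norms are equivalent on these spaces, so (6) gives (a). ∎

We record three consequences. First, the singular value decomposition, Hölder's inequality and part (a) give

$$V(\xi^j,\xi^k)=O_{\rm m}(\|V\|_*)\qquad\text{for }V\in\mathcal F\otimes\mathcal F .\tag{10}$$

This holds for all $j,k$, including $j=k$, whatever the dependence between the columns.

Second, $U[t_a]$ is a direct sum of $\binom na$ copies of $a!\,n^{-a}t_a$. All these copies, over all $a$, act on mutually orthogonal Hoeffding subspaces. Hence

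$$|L^0|=\sum_{a\le d}U[|t_a|],\qquad\|L\|_*=\sum_{a\le d}\|t_a\|_*+O(n^{-1/2}).\tag{11}$$

Third, choose an orthonormal basis $\phi$ of $\mathcal F$ such that $L(\xi,\xi')=\phi(\xi)^T\Lambda\phi(\xi')$ with $\Lambda$ diagonal. Let $\Phi$ have rows $\phi(\xi^j)^T$, and let $\Pi$ project onto its column space. Write

$$\hat S=A+H_d+\Delta,\qquad A=\Phi\Lambda\Phi^T,\qquad G=\Phi^T\Phi/p .\tag{12}$$

The usual moment bounds for U-statistics give $\hat S_{jk}=\Sigma_{jk}+O_{\rm m}(n^{-1/2})$ and $U[t](\xi^j,\xi^k)=t[\Sigma]_{jk}+O_{\rm m}(n^{-1/2})$, uniformly in $\Sigma$. With (10), this yields

$$\Delta_{jk}=O_{\rm m}(n^{-1/2})\ \text{ for all }j,k,\qquad\Delta_{jk}=W(\xi^j,\xi^k)-(H_d)_{jk}\ \text{ for }j\ne k.\tag{13}$$

### 3.1 The Constants for Kendall's Tau and Spearman's Rho

**Theorem 1** *Let $w=u/(\bar\delta+\delta u)$.*

*(a) Near $u=0$, the series $\sum_au^a\operatorname{tr}t_a$ equals $\sin\big(\frac\pi6w(w+2)\big)$ for $\hat S^\tau$, $2\sin(\frac\pi6w)$ for $\hat S^\rho$, and $w$ for $\hat S^G$.*

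*(b) For $\hat S^G$, $d\ge1$ and every $\Sigma$,*

$$H_d=(-\theta)^d\,\mathbf I,\qquad c_d=\theta+\dots+\theta^d,\qquad\Gamma_d=\Sigma+c_d\mathbf I .$$

*(c) For $\hat S^\tau$ and $\hat S^\rho$, we have $c_1=\frac{\pi}{3\bar\delta}-1$ and $c_d\ge\frac\pi3(\theta+\dots+\theta^d)$.*

*(d) For all three estimators, $\sum_a\|t_a\|_*$ and $\sup_dc_d$ are finite if $\delta<1/2$. If $\delta\ge1/2$, then $c_d\to\infty$ and $c_d^{1/d}\to\theta$.*

*Proof:* (a) Take $P=P_*$ in (2). Given that both cells are observed, the two values are identical with probability $w$ and independent otherwise. This mixture has Pearson and Spearman correlation $w$. Its Kendall correlation is $w^2+\frac23w(1-w)=w(w+2)/3$.

(b) Centering commutes with multiplication of the series, because different factors use different arguments. After centering, $m$ becomes $\bar\delta^2(1+\theta h_0h_0^T)$ and $N^G$ becomes $\bar\delta h_1h_1^T$. Thus

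$$t_a=(1+\theta)(-\theta)^{a-1}\operatorname{Sym}\big(h_1h_1^T\otimes(h_0h_0^T)^{\otimes(a-1)}\big),$$

where $\operatorname{Sym}$ averages over permutations of the tensor factors. This operator is semi-definite, with trace $(1+\theta)(-\theta)^{a-1}$. For $a\ge2$ the matrix $t_a[\Sigma]$ is diagonal, since different columns have independent masks. Substitution in (3) and (4) proves (b).

(c) The value of $c_1$ follows from the formula for $t_1$. For small $\alpha$ and $\gamma$, let $P$ have density

$$1+\alpha\,e(\xi)e(\xi')+\gamma\,h_0(\xi)h_0(\xi')$$

with respect to $P_0$. Given that both cells are observed, the values have density $1+\vartheta\sigma(z)\sigma(z')$ relative to independent normals, where $\vartheta=3\alpha/(\bar\delta(1+\theta\gamma))$. This is the Farlie–Gumbel–Morgenstern copula, whose Kendall and Spearman correlations are $2\vartheta/9$ and $\vartheta/3$. For both estimators,

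$$T(P)=\frac{\pi}{3\bar\delta}\,\frac{\alpha}{1+\theta\gamma}+O(\alpha^3).$$

By (2), the coefficient of $\alpha\gamma^{a-1}$ is $\operatorname{tr}(t_aQ_a)$. Here $Q_a$ projects onto the span of the tensors with one factor $e$ and $a-1$ factors $h_0$. So

$$\operatorname{tr}(t_aQ_a)=\tfrac\pi3(1+\theta)(-\theta)^{a-1}.$$

It follows that $\frac\pi3(\theta^{a-1}+\theta^a)$ is a lower bound for $\operatorname{tr}t_a^+$ when $a$ is odd, and for $\operatorname{tr}t_a^-$ when $a$ is even. Use the first entry of the maximum in (4) for even $d$, and the second for odd $d$.

(d) Give a series $(s_a)$ of operators the norm $\sum_au^a\|s_a\|_*$, where $u>0$. This norm is submultiplicative under symmetrized tensor products. The centered series of $1/m$ has finite norm when $u\theta<1$. The series of $N$ is a polynomial, and the sine is entire. Hence $\sum_au^a\|t_a\|_*<\infty$ for all $u<1/\theta$. Since $c_d\le\sum_{a\le d}\|t_a\|_*$, this gives the upper bounds. The lower bounds follow from (b) and (c). ∎

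### 3.2 The Spectrum and the Lower Bound

**Theorem 2** *Let $d\ge1$, and suppose that $\|\Sigma\|_2\le\kappa$ for a fixed $\kappa$. The following hold uniformly over such $\Sigma$.*

*(a) If $p/n^d\to\infty$ and $p/n^{d+1}\to0$, the Lévy distance between the empirical spectral distributions of $\hat S$ and $H_d$ tends to zero in probability. Moreover,*

$$\frac1p\operatorname{tr}\hat S^-=\sum_{a\le d}\operatorname{tr}t_a^-+\frac1p\operatorname{tr}H_d^-+o_P(1).\tag{14}$$

*(b) If $p/n^d\to\infty$, with no upper bound on $p$, then*

$$\inf_{R\succeq0,\ R\succeq\hat S}\|R-\Sigma\|_\infty\ \ge\ c_d-o_P(1)\ \ge\ \theta+\dots+\theta^d-o_P(1).$$

In the range of (a), all but $o_P(p)$ eigenvalues of $\hat S^G$ therefore lie near $(-\theta)^d$. The bulk of the spectrum changes sign at every power of $n$. For the rank estimators with $\Sigma=\mathbf I$, the bulk lies at $\beta_d$, which Theorem 1(a) determines.

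*Proof:* We have $\sum_k\Sigma_{jk}^2\le\kappa$ for every $j$. By Lemma 3.1(b), the off-diagonal entries of $H_d$ are $O(|\Sigma_{jk}|^3)$, so $\|H_d\|_2\le C$.

**The error matrix.** Fix $\ell\ge1$, and let $r=\Sigma_{jk}$ with $j\ne k$. If $|r|>\ell/\sqrt n$, then (13) gives $\mathbb E\Delta_{jk}^2\le C/n\le Cr^2/\ell^2$.

If $|r|\le\ell/\sqrt n$, the likelihood ratio of $P_r^n$ to $P_0^n$ has second moment at most $(1-r^2)^{-n}\le C_\ell$. The Cauchy–Schwarz inequality and Lemma 3.2(c) then give

$$\mathbb E\Delta_{jk}^2\le C_\ell\big(n^{-(d+1)}+r^2/n^2\big).$$

Summing over all entries, $\limsup p^{-1}\mathbb E\|\Delta\|_F^2\le C/\ell^2$. Since $\ell$ is arbitrary, $\|\Delta\|_F^2=o_P(p)$, and hence $\|\Delta\|_*=o_P(p)$.

The rank of $A$ is $o(p)$. The first claim of (a) now follows from (12), eigenvalue interlacing and the Hoffman–Wielandt inequality.

**The low-rank part.** The nonzero eigenvalues of $A/p$ are those of $G^{1/2}\Lambda G^{1/2}$. By Lemmas 3.1(a) and 3.2(a), each entry of $G-\mathbf I$ has second moment at most $C/p$. Put $\chi=\|(G^{1/2}-\mathbf I)|\Lambda|^{1/2}\|_F$. Since $(G^{1/2}-\mathbf I)^2\preceq(G-\mathbf I)^2$,

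$$\mathbb E\chi^2\le\mathbb E\operatorname{tr}\big(|\Lambda|(G-\mathbf I)^2\big)\le C\|\Lambda\|_*\,n^d/p\to0 .$$

Also $\|G^{1/2}\Lambda G^{1/2}-\Lambda\|_*\le2\chi\|\Lambda\|_*^{1/2}+\chi^2$. By (11), $p^{-1}\|A\|_*=\sum_{a\le d}\|t_a\|_*+o_P(1)$.

The matrix $H'=(\mathbf I-\Pi)H_d(\mathbf I-\Pi)$ differs from $H_d$ by $O(n^d)$ in trace norm. Its range is orthogonal to that of $A$, so $\|A+H'\|_*=\|A\|_*+\|H'\|_*$. Consequently

$$p^{-1}\|\hat S\|_*=\sum_{a\le d}\|t_a\|_*+p^{-1}\|H_d\|_*+o_P(1).$$

Subtract the identity $p^{-1}\operatorname{tr}\hat S=\sum_{a\le d}\operatorname{tr}t_a+p^{-1}\operatorname{tr}H_d$ and divide by two. This proves (14).

**The lower bound.** For a symmetric matrix $X$, $\operatorname{tr}X^-=\max_{0\preceq Q\preceq\mathbf I}\{-\operatorname{tr}(QX)\}$. Taking $Q=0$ or $Q=\mathbf I$ shows that $\operatorname{tr}H_d^-\ge p\beta_d^-$. So the right side of (14) is at least $c_d-o_P(1)$.

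For general $p$, choose $p'$ with $n^d\ll p'\ll\min(p,n^{d+1})$. Form $\lfloor p/p'\rfloor$ disjoint groups of $p'$ variables. Restricting $Q$ to be block diagonal shows that $\operatorname{tr}\hat S^-$ is at least the sum of the corresponding quantities for the groups. Part (a) applies uniformly to every group. By Markov's inequality, for any $\eta>0$ the fraction of groups contributing less than $p'(c_d-\eta)$ tends to zero in probability. Hence $p^{-1}\operatorname{tr}\hat S^-\ge c_d-o_P(1)$.

Finally, let $Q$ project onto the positive eigenspace of $\hat S$. Any additive repair satisfies

$$\operatorname{tr}R\ge\operatorname{tr}(QR)\ge\operatorname{tr}(Q\hat S)=p+\operatorname{tr}\hat S^-.$$

Some diagonal entry of $R$ therefore exceeds one by at least $p^{-1}\operatorname{tr}\hat S^-$. Theorem 1 gives the explicit bound. ∎

If $\log p/\log n\to\infty$, part (b) applies for every $d$. For $\delta\ge1/2$, the error of every additive repair then tends to infinity in probability. The unprojected DoPinG estimators remain consistent as long as $\log p=o(n)$ [16].

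### 3.3 The Element-wise Limit of the Projection

The next theorem shows that $c_d$ is the exact constant in Theorem 2(b). It also describes the off-diagonal entries.

**Theorem 3** *Fix $d\ge0$, $s\ge1$ and $0<\epsilon\le1/2$. Suppose that $\Sigma$ is block diagonal with blocks of size at most $s$, and that $n^{d+\epsilon}\le p\le n^{d+1-\epsilon}$. With probability tending to one,*

$$\|\hat S^+-\Gamma_d\|_\infty\le n^{-\epsilon/3}.$$

*Moreover, $\Gamma_0=\Sigma$ and*

$$\|\Gamma_d-\Sigma-c_d\mathbf I\|_\infty\le C\|\Sigma-\mathbf I\|_\infty^3.\tag{15}$$

We use three published inequalities. For symmetric matrices $X\ne Y$, by [2, Theorem X.2.1] and [10] respectively,

$$\big\||X|-|Y|\big\|_*\le\big(2\|X+Y\|_*\|X-Y\|_*\big)^{1/2},\tag{16}$$

$$\big\||X|-|Y|\big\|_2\le\frac2\pi\|X-Y\|_2\Big(2+\log\frac{\|X\|_2+\|Y\|_2}{\|X-Y\|_2}\Big).\tag{17}$$

Next, let $Y_1,\dots,Y_N$ be i.i.d. vectors with second moment matrix $V$, and put $D=\log(2N)\,\mathbb E\max_i\|Y_i\|^2$. Rudelson's inequality, in the form of [15, Theorem 5.48], gives

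$$\mathbb E\Big\|\sum_iY_iY_i^T-NV\Big\|_2\le C\big(\sqrt{N\|V\|_2D}+D\big).\tag{18}$$

This bound is free of the dimension, so it also holds in a Hilbert space.

*Proof:* Write $Y\prec y$ if $\mathbb P(|Y|>n^\eta y)\to0$ for every $\eta>0$. A maximum of polynomially many variables that are uniformly $O_{\rm m}(y)$ has expectation at most $C_\eta n^\eta y$, and so is $\prec y$.

**Step 1: the Gram matrix.** Divide the columns into $s$ classes, each containing at most one column from every block. Columns within a class are i.i.d. Lemma 3.2(a) gives $\|\phi(\xi^j)\|^2=O_{\rm m}(n^d)$. Applying (18) to each class, and using $\Pi=\Phi(pG)^{-1}\Phi^T$, we obtain

$$\|G-\mathbf I\|_2\prec n^{-\epsilon/2},\qquad\max_j\Pi_{jj}\prec n^{-\epsilon}.\tag{19}$$

**Step 2: the error matrix.** By (13), the block diagonal part of $\Delta$ has spectral norm $\prec n^{-1/2}$. The other entries equal $W(\xi^j,\xi^k)$. We bound their matrix by decoupling, as in [14].

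Assign each block independently to one of two sides. The between-block matrix is four times the expectation, over this assignment, of its submatrix with rows on the first side and columns on the second. After splitting by class, it suffices to bound $X=(W(\xi^j,\tilde\xi^k))_{j,k}$ for two independent i.i.d. families of at most $p$ columns.

Given the second family, the rows of $X$ are i.i.d. Their second moment matrix $V$ is the Gram matrix of the functions $W(\cdot,\tilde\xi^k)$. These functions are themselves i.i.d., with second moment operator $W^2$. Two applications of (18), together with Lemma 3.2(c), give for every $\eta>0$

$$\mathbb E\|V\|_2\le C_\eta\big(pn^{-2(d+1)}+n^{\eta-(d+1)}\big),\qquad\mathbb E\|X\|_2^2\le C_\eta\big(p\,\mathbb E\|V\|_2+pn^{\eta-(d+1)}\big).$$

Hence $\|\Delta\|_2\prec n^{-\epsilon/2}$.

**Step 3: the entries of $|A|$.** In this step, discard the coordinates on which $\Lambda$ vanishes. Then

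$$|A|=\frac2\pi\int_0^\infty\operatorname{Re}\big[A(A+iy\mathbf I)^{-1}\big]dy,\qquad A(A+iy\mathbf I)^{-1}=\Phi(pG+iy\Lambda^{-1})^{-1}\Phi^T.$$

The diagonal matrix $Z_y=(p\mathbf I+iy\Lambda^{-1})^{-1}$ satisfies

$$\|Z_y\|_2\le1/p,\qquad\operatorname{Re}Z_y=pZ_y^*Z_y,\qquad\frac2\pi\int_0^\infty\operatorname{Re}Z_y\,dy=|\Lambda|.$$

When $\gamma=\|G-\mathbf I\|_2\le1/2$, a Neumann series gives

$$(pG+iy\Lambda^{-1})^{-1}=Z_y+Z_yE_yZ_y,\qquad\|E_y\|_2\le2p\gamma .$$

The second term contributes at most $p\gamma\big(\|Z_y\phi(\xi^j)\|^2+\|Z_y\phi(\xi^k)\|^2\big)$ to entry $(j,k)$. Integrating over $y$,

$$\big||A|_{jk}-|L|(\xi^j,\xi^k)\big|\le\gamma\big(|L|(\xi^j,\xi^j)+|L|(\xi^k,\xi^k)\big).$$

By (16) and Lemma 3.2(b), $\||L|-|L^0|\|_*\le Cn^{-1/4}$. Now (10), (11) and (19) give

$$\Big\||A|-\sum_{a\le d}|t_a|[\Sigma]\Big\|_\infty\prec n^{-\epsilon/2}.\tag{20}$$

**Step 4: adding $H_d$.** The matrix $H_d$ has the same blocks as $\Sigma$, and its norm is bounded. Let $v$ be a unit eigenvector of $H_d$ supported on one block, with eigenvalue $\beta$. The bounds below are uniform in $v$.

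By (19), $\|\Pi v\|\prec n^{-\epsilon/2}$. The vector $v'=v-\Pi v$ satisfies $Av'=|A|v'=0$, and

$$(\hat S-\beta\mathbf I)v'=\Delta v'-(H_d-\beta\mathbf I)\Pi v .$$

Since $\big||x|-|\beta|\big|\le|x-\beta|$, the spectral theorem gives

$$\big\|(|\hat S|-|\beta|\mathbf I)v'\big\|\le\big\|(\hat S-\beta\mathbf I)v'\big\|\prec n^{-\epsilon/2}.$$

With probability tending to one, $\|\hat S-A\|_2\le C$ and $\|A\|_2\le n^C$. Then (17) gives $\||\hat S|-|A|\|_2\le C\log n$. Writing $v=v'+\Pi v$, we conclude that

$$\big\|(|\hat S|-|A|-|H_d|)v\big\|\prec n^{-\epsilon/2}.$$

Each coordinate vector is a combination of at most $s$ such eigenvectors. Thus $\||\hat S|-|A|-|H_d|\|_\infty\prec n^{-\epsilon/2}$.

The first claim now follows from (20), the bound $\|\hat S-\Sigma\|_\infty\prec n^{-1/2}$, and the identities

$$\hat S^+=\tfrac12\big(\hat S+|\hat S|\big),\qquad\Gamma_d=\tfrac12\Big(\Sigma+\sum_{a\le d}|t_a|[\Sigma]+|H_d|\Big).$$

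For $d=0$ we have $H_0=\Sigma\succeq0$, so $\Gamma_0=\Sigma$. For $d\ge1$, Lemma 3.1(b) shows that $H_d-\beta_d\mathbf I$ and the off-diagonal parts of $t_a^-[\Sigma]$ have entries $O(\|\Sigma-\mathbf I\|_\infty^3)$. On each block, taking the negative part is Lipschitz in Frobenius norm. This proves (15). ∎

Within this class, projection preserves consistency when $p\le n^{1-\epsilon}$. At $\Sigma=\mathbf I$ its error tends to $c_d$, so there it is asymptotically the best additive repair. For $\hat S^G$ the same is true at every $\Sigma$ in the class. If $\delta<1/2$, Theorem 1(d) and (3) bound $\|\Gamma_d-\Sigma\|_\infty$ uniformly in $d$.

Rescaling $\hat S^+$ to unit diagonal moves the error off the diagonal. In a block of size two, a correlation $r$ becomes $r/(1+c_d)+O(|r|^3)$.

### 3.4 Plug-in CLIME Estimator

Let $\Sigma$ equal the identity except for the entries

$$\Sigma_{12}=\Sigma_{23}=r,\qquad\Sigma_{13}=r^2,\qquad\Sigma_{45}=r',$$

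and their transposes. Its graph has the three edges $12$, $23$ and $45$.

**Theorem 4** *Fix $d\ge1$ and $0<\epsilon\le1/2$, and let $n^{d+\epsilon}\le p\le n^{d+1-\epsilon}$. Let $R$ be $\hat S^+$ or its rescaling to unit diagonal. There are constants $r,r'>0$ such that the following holds with probability tending to one. For every $\lambda\ge0$, every solution of (5) satisfies at least one of:*

*(a) $\max(|\hat\Omega_{45}|,|\hat\Omega_{54}|)\le\min(|\hat\Omega_{13}|,|\hat\Omega_{31}|)$;*

*(b) $\lambda<n^{-\epsilon/4}$ and $\|\hat\Omega\|_{L_1}>n^{\epsilon/4}$.*

*In particular, $\|\hat\Omega-\Omega\|_{L_1}\ge|\Omega_{45}|/2$ for every $\lambda$. For $\lambda\ge n^{-\epsilon/4}$, the same bound holds in the element-wise norm, and no thresholding of $\hat\Omega$ recovers the graph.*

*Proof:* Let $\Gamma$ be $\Gamma_d$ or its rescaling, according to the choice of $R$. By Theorem 3, we may assume $\|R-\Gamma\|_\infty\le Cn^{-\epsilon/3}$.

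For small $r$ and $r'\le r$, (15) shows that $\Gamma$ is invertible, with $\|\Gamma^{-1}\|_{L_1}\le M$ for a constant $M$. It also gives

$$(\Gamma_d)_{12}(\Gamma_d)_{23}-(\Gamma_d)_{13}(\Gamma_d)_{22}=-c_dr^2+O(r^3).$$

Since $c_d>0$, we can fix $r$ so that $\gamma=|(\Gamma^{-1})_{13}|>0$. Put $\lambda_0=\gamma/(8M)$, which is less than one. Then fix $r'$ so small that $|(\Gamma^{-1})_{45}|\le\gamma/4$ and $|\Gamma_{45}|\le\lambda_0\Gamma_{44}/2$.

Suppose first that $\lambda\ge\lambda_0$. If $\lambda\ge1$, then $\hat\Omega=0$ and (a) holds. Otherwise, note that (5) separates over columns and that $|R_{4k}|<\lambda_0R_{44}$ for all $k\ne4$. A feasible fourth column $v$ has $(Rv)_4\ge1-\lambda$, so $\|v\|_1\ge(1-\lambda)/R_{44}$. Equality holds only for the vector whose sole nonzero entry is $v_4=(1-\lambda)/R_{44}$, and this vector is feasible. The same argument applies to the fifth column. Hence $\hat\Omega_{45}=\hat\Omega_{54}=0$, and (a) holds.

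Suppose next that $\lambda<\lambda_0$ and $\|\hat\Omega\|_{L_1}\le n^{\epsilon/4}$. For large $n$,

$$\|\hat\Omega-\Gamma^{-1}\|_\infty\le M\|\Gamma\hat\Omega-\mathbf I\|_\infty\le M\big(\lambda_0+Cn^{-\epsilon/12}\big)\le\gamma/4 .$$

The left side of (a) is then at most $\gamma/2$, and the right side is at least $3\gamma/4$.

Finally, if $\lambda\ge n^{-\epsilon/4}$, then $\Gamma^{-1}$ is feasible and so $\|\hat\Omega\|_{L_1}\le M$. The only remaining case is therefore (b). The last assertions follow because $\Omega_{13}=0$, $\Omega_{45}\ne0$ and $\|\Omega\|_{L_1}$ is bounded. ∎

With the unprojected input and $\lambda=n^{-\epsilon/4}$, the true $\Omega$ is feasible with probability tending to one. The analysis of [4] then gives $L_1$ error $O(\lambda)$, and thresholding recovers the graph.

## 4 Numerical Illustration

Table 1 evaluates the asymptotic formulas; it is not a simulation. The first three missing rates are those of the synthetic experiments in [16].

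**Table 1.** The lower bound $\theta+\dots+\theta^d$, and the bulk eigenvalue $\beta_d$ of the Spearman estimator at $\Sigma=\mathbf I$.

| $\delta$ | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ | $\beta_1$ | $\beta_2$ |
|---|---|---|---|---|---|---|
| 0.1 | 0.111 | 0.123 | 0.125 | 0.125 | −0.164 | −0.034 |
| 0.2 | 0.250 | 0.313 | 0.328 | 0.333 | −0.309 | 0.018 |
| 0.3 | 0.429 | 0.612 | 0.691 | 0.750 | −0.496 | 0.145 |
| 0.5 | 1 | 2 | 3 | $\infty$ | −1.094 | 1.000 |
| 0.6 | 1.500 | 3.750 | 7.125 | $\infty$ | −1.618 | 2.309 |

The terms after the first come from the random denominator $m(\hat P_{jk})$. If this is replaced by its mean $\bar\delta^2$ in $\hat S^G$, then $t_a=0$ for $a\ge2$. The same proofs then give $c_d=\theta$ for every $d\ge1$.

Our results do not contradict the gains from projection reported in [16]. Those experiments have $p=100$ and $n=200$, whereas our lower bounds require $p/n\to\infty$.

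## 5 Conclusions

For correlation matrices of bounded spectral norm, the element-wise guarantees of DoPinG do not extend to the Euclidean projection, or to any additive repair, once $p/n\to\infty$. When $p\gg n^d$, the error is asymptotically at least $\theta+\dots+\theta^d$. For graphs with bounded components and $p$ polynomially separated from the powers of $n$, we found the exact limit of the projection. Its error is bounded over these regimes precisely when less than half of the data is missing.

Two cases remain open: the limit in the windows $p\asymp n^d$, and the element-wise limit for graphs with unbounded components.

## References

[1] A. Bandeira, A. Lodhia, and P. Rigollet. Marčenko–Pastur law for Kendall's tau. *Electronic Communications in Probability*, 22, 2017.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[3] P. Bousseyroux, T. Espana, and M. Smerlak. Another Marčenko–Pastur law for Kendall's tau. *Preprint*, 2025.

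[4] T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

[5] S. Dubova, Y. M. Lu, B. McKenna, and H.-T. Yau. Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime. *Preprint*, 2023.

[6] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *The Annals of Statistics*, 49, 2021.

[7] P. R. Hansen. Correlation matrices in high dimensions: Volume, spectrum, and extremes. arXiv:2608.04162, 2026.

[8] W. Hoeffding. A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics*, 19:293–325, 1948.

[9] K. Jurczak and A. Rohde. Spectral analysis of high-dimensional sample covariance matrices with missing observations. *Bernoulli*, 23, 2017. arXiv:1507.01615.

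[10] T. Kato. Continuity of the map $S\mapsto|S|$ for linear operators. *Proceedings of the Japan Academy*, 49:157–160, 1973.

[11] M. Kolar and E. Xing. Estimating sparse precision matrices from data with missing values. In *ICML*, 2012.

[12] H. Liu, F. Han, M. Yuan, J. Lafferty, and L. Wasserman. High-dimensional semiparametric Gaussian copula graphical models. *The Annals of Statistics*, 40:2293–2326, 2012.

[13] Y. M. Lu and H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. *Preprint*, 2022.

[14] S. Mei, T. Misiakiewicz, and A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 59:3–84, 2022.

[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

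[16] H. Wang, F. Fazayeli, S. Chatterjee, and A. Banerjee. Gaussian copula precision estimation with missing values. In *AISTATS*, 2014.

[17] L. Xue and H. Zou. Regularized rank-based estimation of high-dimensional nonparanormal graphical models. *The Annals of Statistics*, 40:2541–2571, 2012.

[18] T. Zhao, K. Roeder, and H. Liu. Positive semidefinite rank-based correlation matrix estimation with application to semiparametric graph estimation. *Journal of Computational and Graphical Statistics*, 23, 2014.
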